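\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{Remark}{Remark}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\g}{\mathbf{g}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\f}{\boldsymbol{f}}
\newcommand{\J}{\mathbf{J}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\Gam}{\boldsymbol{\Gamma}}
\newcommand{\bmu}{\boldsymbol{\mu}}
\DeclareMathOperator{\tr}{tr}

\begin{document}
\title{Averaging Is Asymptotically Optimal for Order-Independent Fusion of Many Noisy Views:\\ An Exact Leakage--Accuracy Law for Regular Models}
\author{Claude}
\date{Autonomous unpublished manuscript}
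\maketitle

\begin{abstract}
Deep generalized canonical correlation analysis (DGCCA) encodes each view separately and averages the encodings. This scales well and tolerates missing views. How much accuracy does it give up, and would another way of combining the encodings do better? We determine the best possible accuracy as the number $K$ of views grows. The views come from finitely many modalities and are conditionally independent given an identifiable $F$-dimensional common factor. Their densities are known, smooth and positive, and their likelihood ratios have an envelope with finite moments. We consider every rule whose discrete state can be updated one view at a time and is exactly independent of the order of arrival. We prove that if the state leaks at most $(\rho/2+o(1))\log K$ nats about the private components, then the least asymptotic truncated mean squared error is that of averaging the best $\lfloor\rho\rfloor$ features. The trade-off is thus a staircase, and a Fisher information formula gives its steps. No regularity is required of encoders or decoders. It follows that such a rule can be asymptotically efficient with finite $\rho$ only for exponential families, and that some models need a dimension exponential in $F$ to come within a constant factor of efficiency.
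\end{abstract}

\begin{IEEEkeywords}
Generalized Canonical Correlation Analysis, Multiview Fusion, Conditional Independence, Sufficient Statistics
\end{IEEEkeywords}

\section{Introduction}
\IEEEPARstart{W}{hen} many sensors, subjects or instruments observe one phenomenon, each provides a noisy view of it. Processing all the views jointly is costly, and some may be late or absent. The usual remedy is to encode each view on its own and pool the encodings. Deep generalized canonical correlation analysis (DGCCA) pools by averaging \cite{benton,KS}. Other architectures take maxima, multiply experts \cite{wu}, or learn the pooling operation \cite{ong}.

Karakasis and Sidiropoulos \cite{KS} analyzed DGCCA for views that are conditionally independent given a common factor $\g$. One of their aims was to keep private information from leaking into the representation. Their identifiability theorem assumes that every single view determines $\g$, in which case there is nothing to fuse. For general views, they noted that single-view estimators may fall short of the joint conditional mean. In their Appendix, they raised the problem of combining such estimators efficiently while still being able to work with a subset of the views.

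In this work, we give this problem a precise form and solve it in the limit of many views, for known regular noisy models with finitely many modalities. We allow every fusion rule that is exactly independent of the order of the views, and we charge it for the private information that it leaks. We obtain three results.
\begin{itemize}
\item With leakage $(\rho/2+o(1))\log K$ from $K$ views, no rule has smaller asymptotic risk than the average of the best $\lfloor\rho\rfloor$ features, and an average attains this risk (Theorem~\ref{thm}). Other pooling operations, and the packing of several numbers into one, gain nothing.
\item The classical efficiency bound, when finite, is attainable with finite $\rho$ if and only if the views form an exponential family with a shared natural parameter (Corollary~\ref{cor:dkp}).
\item In an explicit model with an $F$-dimensional factor, the risk at dimension $r$ is at least $3^{F-1}/r$ times the efficiency bound (Section~\ref{sec:ex}).
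\end{itemize}
These results support the averaging step of DGCCA. They also show that giving the code the same dimension as the common factor can be very costly.

\section{Background and Related Prior Work}

\subsection{Deep Generalized Canonical Correlation Analysis}
Given views $\x^{(k)}$, $k\in[K]:=\{1,\ldots,K\}$, DGCCA \cite{benton} extends deep CCA \cite{andrew} by solving
\begin{equation}
\min_{\hat\g,\{\f_k\}}\ \sum_{k=1}^K\E\big\|\f_k(\x^{(k)})-\hat\g\big\|^2
\end{equation}
over centered $\hat\g$ with identity covariance. For fixed encoders, the solution is a whitened version of $\sum_k\f_k(\x^{(k)})$. This remains true when the cross-reconstruction term of \cite{KS} is added. The theory in \cite{KS,lyu,han} concerns which latent quantities the encoders identify. The tutorial \cite{tutorial} surveys that theory and distinguishes it from fusion, where each view is incomplete on its own. Our subject is fusion.

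\subsection{Pooling and Sufficient Statistics}
Sums of encodings are universal for set functions \cite{zaheer}, but continuous encoders need a width equal to the number of inputs in the worst case \cite{wagstaff}. In statistics, the Darmois--Koopman--Pitman theorem states that sufficient statistics of bounded dimension exist only in exponential families \cite{koopman,barankin}. Both lower bounds rely on regularity, since one real number can store a whole sample. There are discrete and semigroup versions of the latter theorem \cite{andersen,lauritzen}. They concern exact sufficiency and do not quantify the error of a code that is too small.

Hayashi and Tan \cite{hayashi} showed that $(F/2+o(1))\log K$ nats of memory suffice for approximate sufficiency in regular $F$-parameter families on a finite alphabet. Their statistic may be computed from all samples jointly. The literature on distributed estimation \cite{amari,barnes} limits the individual messages, whereas we limit their pooled value.

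\subsection{Streaming and Entropy of Sums}
The closest results in spirit are those of Ganguly \cite{ganguly} and Li, Nguyen and Woodruff \cite{lnw}. They reduce streaming algorithms that support deletions to linear sketches. Deletions supply a group structure, which our rules need not have: a maximum cannot be undone. Symmetric streaming computations are studied in \cite{feldman}, and logarithmic information bounds for the streaming coin problem are proved in \cite{bgw}. Our problem requires the exact constant in front of $\log K$.

The proof draws on two known ideas. One is that doubling a sum of independent discrete variables adds about $\frac12\log2$ to its entropy; see Tao \cite{tao}. The other is that a Fisher information which is monotone under doubling must stabilize, and that this forces approximate additivity, as in Barron's proof of the entropic central limit theorem \cite{barron}. We make these ideas apply to states that are not sums, and we show that the resulting features cannot depend on the unknown factor.

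\section{Proposed Framework}

\subsection{Multiview Generative Model}
As in \cite{KS}, let $\x^{(k)}=\boldsymbol v_k(\g,\mathbf c^{(k)})$, where the private components $\mathbf c^{(k)}$ are conditionally independent given $\g$. They include all noise. The factor $\g$ has a bounded positive density $\pi$ on a bounded open convex set $\mathcal G\subset\R^F$.

View $k$ has a modality $j(k)$ in a fixed finite set. The fraction of views of modality $j$ tends to $\alpha_j>0$ as $K\to\infty$. Given $\g$, such a view has density $p_j(\x|\g)$ with respect to a $\sigma$-finite measure on a Borel subset of a Euclidean space. We assume the following throughout.
\begin{itemize}
\item[(A1)] Each $p_j(\x|\g)$ is positive and continuously differentiable in $\g$. The Fisher information of the score $\mathbf s_j=\nabla_\g\log p_j$ is bounded and continuous in $\g$.
\item[(A2)] There are finite functions $w_j$ with $p_j(\x|\g')\le w_j(\x)p_j(\x|\g)$ for all $\x,\g,\g'$. All moments of $w_j$ are finite under one, and hence every, $\g$.
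\item[(A3)] The laws of the modalities together determine $\g$.
\end{itemize}
For example, (A1) and (A2) hold when fixed nondegenerate Gaussian noise is added to a bounded function of $\g$ and of an independent private vector, provided that its derivative in $\g$ is bounded and continuous. Assumption (A1) implies differentiability in quadratic mean \cite[Lemma 7.6]{vdv}. The model is known to the designer of the fusion rule. Logarithms are natural unless a base is shown.

\subsection{Proposed Formulation}
Write $\x_A=(\x^{(k)})_{k\in A}$ for $A\subseteq[K]$.

\begin{definition}
A \emph{fusion rule} consists of countably valued measurable statistics $S_A=S_A(\x_A)$, $A\subseteq[K]$, and an estimator $\hat\g$ that is a function of $S_{[K]}$. It is \emph{order independent} if, for every $A$ and $k\notin A$, there is a map $U_{A,k}$ with
\begin{equation}\label{update}
S_{A\cup\{k\}}=U_{A,k}\big(S_A,\x^{(k)}\big)\quad\text{for all inputs}.
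\end{equation}
It is \emph{additive} if $S_A=\sum_{k\in A}e_k(\x^{(k)})$ for encoders $e_k$ with values in an abelian group. A \emph{scheme} is a sequence of rules, one for each $K$.
\end{definition}

Any associative and commutative pooling of quantized encodings satisfies (\ref{update}). This includes averages, maxima, products of experts, concatenation, and softmax pooling with a fixed query, stored as a numerator and a denominator. The encoders may depend on $k$ and on $K$.

The width of a code says little about its size, because digits can be interleaved. We use instead the \emph{leakage} and its \emph{exponent},
\begin{equation}
\Lambda_K=\max_{A\subseteq[K]}H(S_A\,|\,\g),\qquad
\limsup_{K\to\infty}\frac{2\Lambda_K}{\log K}.
\end{equation}
Here $H(S_A|\g)=I(S_A;\mathbf c^{(1)},\ldots,\mathbf c^{(K)}|\g)$ is the private information in the code. A sum of bounded $r$-dimensional encodings of fixed precision has exponent at most $r$. Any rule whose state occupies $O(\log K)$ bits has a finite exponent.

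We measure accuracy by the normalized mean squared error, with the truncation customary in asymptotic statistics. With $\ell_b(\z)=\min\{\|\z\|^2,b\}$, let
\begin{equation}
\underline R=\lim_{b\to\infty}\liminf_{K\to\infty}\E\,\ell_b\big(\sqrt K(\hat\g-\g)\big),
\end{equation}
and define $\overline R$ in the same way with $\limsup$. A lower bound on $\underline R$ is also one on $\liminf_KK\,\E\|\hat\g-\g\|^2$.

To state the answer, let $\mathcal H_\g$ be the Hilbert space of tuples $y=(y_j)_j$ in which $y_j$ is centered and square integrable under $p_j(\cdot|\g)$. Its inner product is $\sum_j\alpha_j\E_\g[y_jy_j']$. The $F$ coordinates of the score belong to $\mathcal H_\g$, and their Gram matrix is the Fisher information $\J(\g)$.

An \emph{$r$-dimensional feature map} $\f=(\f_j)_j$ assigns a measurable $\R^r$-valued function to each modality. Let $\mathcal V_\g(\f)\subseteq\mathcal H_\g$ consist of the centered versions of those tuples $(\mathbf a^T\f_j)_j$, $\mathbf a\in\R^r$, that are square integrable. Let $\J_{\f}(\g)$ be the Gram matrix of the projections of the score coordinates onto $\mathcal V_\g(\f)$.\footnote{This matrix is measurable in $\g$. Indeed, if $\mathbf M_n$ is the weighted second-moment matrix of $\f1_{\{\|\f\|\le n\}}$, the projector onto the admissible vectors $\mathbf a$ is $\lim_i\lim_n(\I+\mathbf M_n/i)^{-1}$.} For bounded features,
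\begin{equation}\label{Jf}
\J_{\f}=\mathbf D^T\boldsymbol\Sigma^{\dagger}\mathbf D,
\end{equation}
where $\mathbf D=\sum_j\alpha_j\E_\g[\f_j\mathbf s_j^T]$ and $\boldsymbol\Sigma=\sum_j\alpha_j\mathrm{Cov}_\g(\f_j)$. Define
\begin{equation}\label{Rr}
R_r=\inf_{\f}\ \E\tr\J_{\f}(\g)^{-1},\qquad R_\infty=\E\tr\J(\g)^{-1}.
\end{equation}
The infimum is over $r$-dimensional feature maps, and the trace is infinite for a singular matrix. In particular, $R_r=\infty$ for $r<F$. The number $R_\infty$ is the classical efficiency bound for estimators with access to all raw views. The joint conditional mean attains it under the usual Bernstein--von Mises conditions \cite[Ch.~10]{vdv}.

\begin{theorem}\label{thm}
Assume (A1)--(A3). Let $0\le\rho<\infty$ and $r=\lfloor\rho\rfloor$.
\begin{itemize}
\item[(a)] For every order-independent scheme with leakage exponent at most $\rho$, there is an $r$-dimensional feature map $\f$ such that
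$$\underline R\ \ge\ \E\tr\J_{\f}(\g)^{-1}\ \ge\ R_r.$$
\item[(b)] There is an additive scheme with encoders in $\R^r$, leakage exponent at most $r$, and $\overline R=R_r$.
\end{itemize}
Hence the optimal risk is $R_{\lfloor\rho\rfloor}$, and the infimum in (\ref{Rr}) is attained.
\end{theorem}

The theorem and the two corollaries below are proved in the Appendix. The first corollary is a Darmois--Koopman--Pitman theorem in which efficiency replaces sufficiency and order independence replaces smoothness of the statistic.

\begin{corollary}\label{cor:dkp}
Assume (A1)--(A3) and $R_\infty<\infty$. An order-independent scheme with exponent at most $\rho$ can attain $R_\infty$ if and only if, for every $j$ and $\g$ and almost every $\x$,
\begin{equation}\label{expfam}
p_j(\x|\g)=b_j(\x)\exp\big(\boldsymbol\eta(\g)^T\f_j(\x)-\psi_j(\g)\big)
\end{equation}
for some functions $b_j,\f_j,\psi_j$ and one map $\boldsymbol\eta:\mathcal G\to\R^{\lfloor\rho\rfloor}$.
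\end{corollary}

For additive rules, we can also account for the entire entropy of the code.

\begin{corollary}\label{cor:mem}
Assume (A1)--(A3). Among additive schemes over arbitrary abelian groups with $H(S_{[K]})\le(\sigma/2+o(1))\log K$, the optimal risk is $R_{\lfloor\sigma\rfloor-F}$ if $\sigma\ge2F$, and is infinite otherwise.
\end{corollary}

\begin{Remark}
Since $R_r=\infty$ for $r<F$, the leak-free encodings of \cite{KS} have no counterpart here. An order-independent scheme with finite risk must have exponent at least $F$. Beyond this point, additional leakage helps only in whole units of $\frac12\log K$.
\end{Remark}

\begin{Remark}
Exact order independence is essential. Le Cam's one-step estimator first computes a rough estimate and then sums the $F$ scores evaluated there. It is efficient in regular models \cite[Sec.~5.7]{vdv}, but its encoders need feedback from other views. Theorem~\ref{thm} does not restrict such procedures, or rules that satisfy (\ref{update}) only approximately.
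\end{Remark}

\subsection{Proposed Algorithm}
Algorithm~\ref{alg} attains part (b). It is the generalized method of moments \cite{hansen}, applied to quantized features that nearly minimize (\ref{Rr}). The mean of the code,
$$\bmu_K(\g)=\frac1K\sum_{k=1}^K\E_\g\,\f_{j(k)}(\x^{(k)}),$$
need not be globally injective. A few \emph{pilot} views therefore write their quantized values into separate unused low-order digits of the first coordinate. The algorithm is classical. The new content of Theorem~\ref{thm} is that no order-independent rule improves on it.

\begin{algorithm}
\small
\caption{Optimal additive fusion}\label{alg}
\begin{algorithmic}[1]
\State Add the encodings. Read off the feature average $\bar\f$ and the pilot digits.
\State Compute a coarse estimate $\tilde\g$ from the pilot digits.
\State Find $\bar\g\in\mathcal G$ within distance $\epsilon$ of $\tilde\g$ that minimizes $\|\bar\f-\bmu_K(\cdot)\|$ up to $1/K$.
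\State Return $\hat\g=\bar\g+(\J_{\f}^{\dagger}\mathbf D^T\boldsymbol\Sigma^{\dagger})(\bar\g)\,\big(\bar\f-\bmu_K(\bar\g)\big)$.
\end{algorithmic}
\end{algorithm}

If views may be missing, one can take as pilots the lowest-indexed available views of each modality. This still satisfies (\ref{update}), and the same decoder applies with $\bmu_K$ computed from the available views.

\section{Analytical Examples}\label{sec:ex}

\subsection{One Private Bit Rules Out Efficiency}
Let $g$ be uniform on $(0,1)$ and let $x^{(k)}=g+c^{(k)}+n^{(k)}$, with independent uniform signs $c^{(k)}$ and standard Gaussian noise $n^{(k)}$. Assumptions (A1)--(A3) hold, $R_\infty$ is finite, and the score is $x-g-\tanh(x-g)$.

As a function of complex $x$, this score has a pole at $g+\mathrm i\pi/2$, which no other value of $g$ shares. The scores therefore span an infinite-dimensional space, so (\ref{expfam}) fails in every dimension. By Corollary~\ref{cor:dkp}, no order-independent rule with an $O(\log K)$-bit state is efficient. Without the private signs, the sample mean would be.

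\subsection{A Dimension Exponential in $F$}
Let $\g$ be uniform on $(0,2\pi)^F$. A view is a triple $(\boldsymbol\omega,a,y)$. The private variables $\boldsymbol\omega\in\{-1,0,1\}^F$ and $a\in\{0,\pi/2\}$ are uniform and independent, and $y$ is a sign with conditional mean $\frac12\cos(\boldsymbol\omega^T\g-a)$. Relative to the uniform law $\mathsf u$ on triples, the density is
$$p=1+\tfrac12y\cos(\boldsymbol\omega^T\g-a)\in[\tfrac12,\tfrac32].$$
Assumptions (A1)--(A3) hold. We claim that
\begin{equation}\label{expgap}
R_r\ \ge\ \frac{3^{F-1}}{r}\,R_\infty\qquad\text{for all }r\ge1.
\end{equation}

The average of $1/p$ over $y$ is at least one. Thus $\J\succeq\frac18\E[\boldsymbol\omega\boldsymbol\omega^T]=\I/12$ and $R_\infty\le12F$.

Let $\Pi$ be the projection in $L^2(\mathsf u)$ onto the centered span of $r$ features. Variances under $p$ are at least half of those under $\mathsf u$, so $\tr\J_{\f}\le2\sum_i\|\Pi\,\partial_ip\|^2$. For a unit vector $e\in L^2(\mathsf u)$, put $o(\boldsymbol\omega,a)=\frac12\sum_yy\,e(\boldsymbol\omega,a,y)$ and $\zeta_{\boldsymbol\omega}=o(\boldsymbol\omega,0)-\mathrm i\,o(\boldsymbol\omega,\pi/2)$. Then $\sum|\zeta_{\boldsymbol\omega}|^2\le2\cdot3^F$ and
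$$\langle e,\partial_ip\rangle=-\frac1{4\cdot3^F}\,\mathrm{Im}\sum_{\boldsymbol\omega}\omega_i\zeta_{\boldsymbol\omega}\exp(\mathrm i\boldsymbol\omega^T\g).$$
Parseval's identity gives $\E\sum_i\langle e,\partial_ip\rangle^2\le F/(8\cdot3^F)$. Summing over an orthonormal basis of the range of $\Pi$ yields $\E\tr\J_{\f}\le rF/(4\cdot3^F)$. Finally, $\tr\J_{\f}^{-1}\ge F^2/\tr\J_{\f}$, and Jensen's inequality gives $R_r\ge4F3^F/r$. This proves (\ref{expgap}).

\section{Conclusions}
For many conditionally independent regular noisy views, we determined the exact trade-off between private leakage and accuracy among order-independent fusion rules. Averaging is optimal, each useful dimension costs $\frac12\log K$ nats, and the required dimension is set by the scores of the model and can far exceed $F$. The results are asymptotic in $K$ and assume a known model. They give no quantitative bound for two or three views, and they do not address how to learn the optimal features from unlabeled data.

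\appendix

\section*{Proof of Theorem \ref{thm}(a)}
We first show that a code which responds to $d$ independent perturbations of the view distribution has entropy about $(d/2)\log K$ or more. Hence the code ignores all perturbations that preserve the means of some $r$ features. We then use these perturbations to remove from the score everything that the features do not capture.

We may assume $\underline R<\infty$. Choose increasing $K_i$ at which the expected loss $\ell_i$ is at most $\underline R+1/i$. Along this sequence,
\begin{equation}\label{subseq}
\limsup_K\E\,\ell_b\big(\sqrt K(\hat\g-\g)\big)\le\underline R\quad\text{for every }b.
\end{equation}
All limits below are along this sequence or a subsequence of it. For objects indexed by modality, we abbreviate the subscript $j(k)$ to $k$.

\subsection*{Step 1: A reference point}
Fix $\delta\in(0,1)$ with $(1-\delta)(r+1)>\rho$. Put $N=\lfloor\log_2K\rfloor$ and $u_0=\lceil\delta N\rceil$, and let $\mathcal U$ be the set of integers in $[u_0,u_0+\sqrt N]$. Draw $u$ uniformly from $\mathcal U$, and let $A$ contain each index independently with probability $2^{-u}$. Let $\bar H_K(\g)$ be the average over $A$ of the entropy of $S_A$ at the parameter value $\g$.

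We have $\int\bar H_K\,\pi\le\Lambda_K$. By Fatou's lemma, there are a point $\g_0$ and a subsequence along which
\begin{equation}\label{budget}
\bar H_K(\g_0)\le(\rho/2+o(1))\log K.
\end{equation}
Let $p_j^0=p_j(\cdot|\g_0)$, and let $q_j$ be the probability density proportional to $p_j^0/w_j$. By (A2), there is a power of two $\theta\le1/2$ such that
\begin{equation}\label{minor}
\theta q_j\le p_j(\cdot|\g)\quad\text{for all }j\text{ and }\g.
\end{equation}
Define the Hilbert space $\mathcal H$ like $\mathcal H_\g$, with $q_j$ in place of $p_j(\cdot|\g)$.

\subsection*{Step 2: What the code knows about a sum}
Let $h$ be a vector of $d$ elements of $\mathcal H$. For disjoint $B,T\subseteq[K]$, freeze $\x_B$, draw $\x_T$ from $\prod_{k\in T}q_k$, and set
$$Z_{B,T}=\E\Big[\sum_{k\in T}h_k(\x^{(k)})\ \Big|\ S_{B\cup T}\Big].$$
This is a fixed function of $(B,\x_B,T,\x_T)$.

\begin{lemma}\label{lem:merge}
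Let $T$ be the disjoint union of $T_1,\ldots,T_n$, and let $B_1,\ldots,B_n$ be any subsets of $B$. For frozen $\x_B$, the vectors $Z_{B_i,T_i}$ are independent and centered, and
$$Z_{B,T}=\E\Big[\sum_{i=1}^nZ_{B_i,T_i}\ \Big|\ S_{B\cup T}\Big].$$
\end{lemma}
\begin{proof}
The states $S_{B_i\cup T_i}$ depend on the independent blocks $\x_{T_i}$. By repeated use of (\ref{update}), changing $\x_{T_i}$ without changing $S_{B_i\cup T_i}$ leaves $S_{B\cup T}$ unchanged. Changing one block at a time shows that $S_{B\cup T}$ is a function of these $n$ states. The conditional mean of $\sum_{k\in T}h_k$ given all $n$ states is $\sum_iZ_{B_i,T_i}$. The tower property concludes the proof.
\end{proof}

We next choose the sets at random. Let $t>0$, and let $m=(m_j)_j$ be nonnegative functions with integrals at most $1-t$. An \emph{$(m,t)$-sample} is generated independently for each $k$. With probability $t$, the index joins $T$ and its view is drawn from $q_k$. With sub-probability density $m_k(\x)$, it joins $B$ and its view equals $\x$. Otherwise it is unused. Define
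$$\Gam(m,t)=\frac1{tK}\,\E\big[Z_{B,T}Z_{B,T}^T\big].$$
By Jensen's inequality, $\tr\Gam(m,t)\le\max_j\E_{q_j}\|h_j\|^2$. Moreover,
\begin{equation}\label{mono}
\Gam(m,nt)\preceq\Gam(m',t)\quad\text{if }m'\le m\text{ and }n\in\mathbb N.
\end{equation}
To see this, take an $(m,nt)$-sample and assign each element of $T$ uniformly to one of $n$ blocks $T_i$. Keep each $k\in B$ with probability $(m_k'/m_k)(\x^{(k)})$, and call the resulting set $B'$. Each $(B',T_i)$ is an $(m',t)$-sample. Now apply Lemma~\ref{lem:merge} with all $B_i=B'$.

We single out the matrix $\Gam^*_K=\Gam(2^{-u_0}p^0,\theta/4)$.

\subsection*{Step 3: The entropy cost of each direction}

\begin{lemma}\label{lem:gauss}
For every $d$ and all $\kappa,M,\eta>0$, there is $\epsilon>0$ with the following property. Let $n\ge1/\epsilon$ be even, and let $\z_1,\ldots,\z_n\in\R^d$ be independent and centered, with $\frac1n\sum_i\E\|\z_i\|^4\le M$. Suppose that the average covariances of the first half and of the second half are both within $\epsilon$ of a matrix $\Gam$ with $\kappa\I\preceq\Gam\preceq M\I$. If a random vector $\y$ satisfies $\E\|\y-n^{-1/2}\sum_i\z_i\|^2\le\epsilon$, then
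$$I(\z_1,\ldots,\z_{n/2};\y)\ge\tfrac d2\log2-\eta.$$
\end{lemma}
\begin{proof}
Otherwise, take counterexamples with $\epsilon\to0$ along which $\Gam$ converges. Let $\y_1,\y_2$ be the two half sums divided by $\sqrt n$. By Lyapunov's central limit theorem, they converge in law to independent Gaussian vectors $\y_1^*,\y_2^*$ with equal nonsingular covariances. So $(\y_1,\y)$ converges in law to $(\y_1^*,\y_1^*+\y_2^*)$, whose mutual information is $\frac d2\log2$. Relative entropy is jointly lower semicontinuous under weak convergence \cite{posner}, and hence so is mutual information. Data processing gives a contradiction.
\end{proof}

\begin{proposition}\label{prop}
Let $h$ be bounded, with $d$ coordinates. If $\Gam_K^*\succeq\kappa\I$ for some $\kappa>0$ and all large $K$, then
$$\bar H_K(\g_0)\ge(1-\delta-o(1))\,\tfrac d2\log K.$$
\end{proposition}
\begin{proof}
Put $l=\lceil N^{1/4}\rceil$ and $n=2^l$. Let $\mathcal W$ be the set of integers in $[u_0+2\sqrt N,\,N-l]$, so that $|\mathcal W|=(1-\delta-o(1))N$.

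\emph{Splitting the entropy over scales.} Fix $u\in\mathcal U$ and put $\beta=2^{-u}$. Give the indices independent uniform marks $\xi_k\in[0,1]$, and let $A=\{k:\xi_k\le\beta\}$. Draw $\x^{(k)}$ from $q_k$ if $\xi_k\le\theta\beta$, and from $(p_k^0-\theta q_k)/(1-\theta)$ if $\theta\beta<\xi_k\le\beta$. Given $A$, the views $\x_A$ have their law at $\g_0$.

Let $W_v=\{k:\xi_k\le2^{-v}\}$. For large $K$, every $v\in\mathcal W$ satisfies $2^{-v}\le\theta\beta/2$. Then $(A\setminus W_v,W_v)$ is an $(m,2^{-v})$-sample, where by (\ref{minor})
\begin{equation}\label{mrange}
m=\beta p^0-2^{-v}q,\qquad\tfrac12\beta p^0\le m\le\beta p^0.
\end{equation}
Conditioning on all marks and applying the chain rule gives
\begin{equation}\label{chain}
\begin{split}
H(S_A|A)&\ge\sum_{v\in\mathcal W}\iota(u,v),\\
\iota(u,v)&:=I\big(\x_{W_v\setminus W_{v+1}};S_A\,\big|\,\x_{A\setminus W_v},\xi\big).
\end{split}
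\end{equation}
The term $\iota(u,v)$ can be computed as follows. Draw an $(m,2^{-v})$-sample, and select each element of $T$ with probability $1/2$. Freeze the sets and $\x_B$, take the mutual information between the selected views and $S_{B\cup T}$, and average.

\emph{Most scales are stable.} Put $a(u,v)=\tr\Gam(2^{-u}p^0,2^{-v})$ and
$$D(u,v)=a(u+l+1,v+l)-a(u,v).$$
By (\ref{mono}), $D\ge0$. The function $a$ is bounded, and $l$ is negligible compared with both $|\mathcal U|$ and $|\mathcal W|$. Therefore the average of $D$ over $\mathcal U\times\mathcal W$ tends to zero. By Markov's inequality, $D=o(1)$ uniformly outside a vanishing fraction of the pairs $(u,v)$. Call the remaining pairs \emph{stable}.

\emph{A stable scale contributes $\frac d2\log2$.} Fix a stable pair. Put $m'=\beta p^0/(2n)$ and $t'=2^{-v}/n$, so that $t'K\ge1$. By (\ref{mrange}), $m\ge nm'$. We can thus generate the $(m,2^{-v})$-sample by independently assigning each index to at most one of the following sets:
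\begin{itemize}
\item $T_1,\ldots,T_n$, with probability $t'$ each;
\item $B_1,\ldots,B_n$, with sub-probability density $m'$ each;
\item the rest of $B$, with sub-probability density $m-nm'$.
\end{itemize}
The selected part of $T$ is $T_1\cup\dots\cup T_{n/2}$. Let $\mathcal C$ denote all the assignments together with $\x_B$, and set
$$\z_i=\frac{Z_{B_i,T_i}}{\sqrt{t'K}},\qquad\y=\frac{Z_{B,T}}{\sqrt{nt'K}},\qquad\Gam'=\Gam(m',t').$$
We check the hypotheses of Lemma~\ref{lem:gauss}, conditionally on $\mathcal C$. All bounds are uniform over stable pairs.

First, $\Gam'$ is bounded, and $\Gam'\succeq\Gam_K^*\succeq\kappa\I$ by (\ref{mono}).

Second, the $\z_i$ are conditionally independent and centered. Lemma~\ref{lem:merge}, (\ref{mono}) and (\ref{mrange}) give
$$\E\Big\|\y-\frac1{\sqrt n}\sum_i\z_i\Big\|^2=\tr\Gam'-\tr\Gam(m,2^{-v})\le D(u,v).$$

Third, $\sum_{k\in T_i}h_k$ is a sum of $K$ independent bounded centered terms, each nonzero with probability at most $t'$. Its fourth moment is $O(t'K+(t'K)^2)$. Jensen's inequality gives $\E\|\z_i\|^4=O(1)$.

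Fourth, $\mathbf C_i=\E[\z_i\z_i^T|\mathcal C]$ has mean $\Gam'$ and bounded second moment, and it depends only on $(B_i,\x_{B_i},T_i)$. For $i\ne i'$, we claim that functions of the $i$th and $i'$th triples have correlation at most $1/(n-1)$ in absolute value.

Consider first a single index $k$. It belongs to $B_i\cup T_i$ with a probability $\gamma\le1/n$, and it cannot belong to two such sets. Let $\phi,\phi'$ be functions of its contributions to the two triples. Subtracting constants, we may assume that each vanishes when $k$ is absent from its triple. Then $\mathrm{Cov}(\phi,\phi')=-\E\phi\,\E\phi'$. The Cauchy--Schwarz inequality gives $(\E\phi)^2\le\frac\gamma{1-\gamma}\mathrm{Var}\,\phi$, and likewise for $\phi'$. This proves the claim for one index. For independent pairs of variables, the maximal correlation between the two resulting vectors is the largest maximal correlation of a single pair \cite{witsenhausen}. The claim follows.

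Consequently, the average of the $\mathbf C_i$ over either half differs from $\Gam'$ by $O(n^{-1/2})$ in $L^2$.

Given a small $\eta>0$, choose $M$ large. By Markov's inequality, all hypotheses of Lemma~\ref{lem:gauss} hold conditionally on $\mathcal C$ with probability at least $1-\eta-o(1)$. Given $\mathcal C$, the vectors $\z_1,\ldots,\z_{n/2}$ are functions of the selected views, and $\y$ is a function of $S_{B\cup T}$. Hence
$$\iota(u,v)\ge(1-\eta-o(1))\big(\tfrac d2\log2-\eta\big).$$
Insert this in (\ref{chain}), average over $u$, and let $\eta\to0$.
\end{proof}

\subsection*{Step 4: The features}
For scalar $h$, the number $\Gam_K^*=\Gam_K^*(h)$ is a nonnegative quadratic form in $h$. These forms are uniformly bounded on the separable space $\mathcal H$. Along a subsequence, they converge pointwise to a bounded form $\Gam^*$.

Suppose that $\Gam^*$ has rank greater than $r$. Bounded functions are dense in $\mathcal H$, so some $r+1$ of them have a positive definite Gram matrix under $\Gam^*$. Proposition~\ref{prop} then contradicts (\ref{budget}), by the choice of $\delta$. Thus
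$$\Gam^*(h)=\sum_{i=1}^r\langle f^{(i)},h\rangle_{\mathcal H}^2$$
for some $f^{(1)},\ldots,f^{(r)}\in\mathcal H$, possibly zero. These are the coordinates of our feature map $\f$. Let $\mathcal N$ be the space of bounded $h\in\mathcal H$ that are orthogonal to all of them. The next lemma shows that the code ignores these directions at \emph{every} $\g$.

\begin{lemma}\label{lem:blind}
Let $h\in\mathcal N$. The laws of $S_{[K]}$ under $\prod_kp_k(\cdot|\g)$ and under $\prod_k\big(p_k(\cdot|\g)+h_kq_k/\sqrt K\big)$ have total variation distance $o(1)$, uniformly in $\g$.
\end{lemma}
\begin{proof}
For $\tau\in[0,1]$, let $p_k^\tau=p_k(\cdot|\g)+\tau h_kq_k/\sqrt K$, and let $P_\tau$ be the product law. Put $\beta=2^{-u_0}$, $t=\theta/4$ and $m_j=\beta p_j^01_{\{2\beta w_j\le1\}}$. By (A2), $m_k\le p_k(\cdot|\g)/2$. By (\ref{minor}), $tq_k$ and $|h_k|q_k/\sqrt K$ are each at most $p_k(\cdot|\g)/4$ for large $K$. Hence $p_k^\tau\ge m_k+tq_k$.

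We may therefore generate $P_\tau$ from an $(m,t)$-sample, drawing the unused views from the normalized remainders $p_k^\tau-m_k-tq_k$. Given all views, $k$ lies in $T$ with probability $tq_k/p_k^\tau$. For an event $E$ determined by $S_{[K]}$, differentiating the product gives
$$\frac{d}{d\tau}P_\tau(E)=\frac1{t\sqrt K}\,\E\Big[1_E\sum_{k\in T}h_k\Big]=\frac{\E[1_EZ_{B,T}]}{t\sqrt K}.$$
The last equality holds because, given the sets and the views outside $T$, the state $S_{[K]}$ is a function of $S_{B\cup T}$.

The $(m,t)$-sample can be coupled with a $(\beta p^0,t)$-sample so that they differ with probability at most
$$K\max_j\int p_j^0\,1_{\{2\beta w_j>1\}}=o(1).$$
Here we used $\beta=O(K^{-\delta})$ and a moment of $w_j$ of order greater than $1/\delta$. Since $\E Z_{B,T}^2=O(tK)$, the Cauchy--Schwarz inequality gives
$$\E|Z_{B,T}|\le\sqrt{tK}\,\big(\Gam_K^*(h)^{1/2}+o(1)\big)=o(\sqrt K).$$
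The bound does not depend on $\tau$, $E$ or $\g$. Integrate over $\tau$.
\end{proof}

\subsection*{Step 5: The risk}
We use the Bayes form of the H\'ajek--Le Cam bound and recall its proof. Let $\varphi_\lambda$ be the centered Gaussian density with covariance $\I/\lambda$. Let $L_{b,\lambda}(\J)$ be the mean of $\ell_b$ under the centered Gaussian law with covariance $(\J+\lambda\I)^{-1}$.

\begin{lemma}\label{lem:bayes}
Let the families $\tilde p_j(\cdot|\z)$ be differentiable in quadratic mean at $\z=\mathbf0$, with $\alpha$-weighted information $\tilde\J$, possibly singular. If $\E_\z$ refers to views drawn at $\z/\sqrt K$, then any estimators $\hat\z$ satisfy
$$\liminf_K\int\E_\z\,\ell_b(\hat\z-\z)\,\varphi_\lambda(\z)\,d\z\ge L_{b,\lambda}(\tilde\J).$$
The integrand is taken to be zero where the families are undefined.
\end{lemma}
\begin{proof}
By local asymptotic normality \cite[Thm.~7.2]{vdv}, the log-likelihood ratio at fixed $\z$ is $\z^T\boldsymbol\Delta_K-\frac12\z^T\tilde\J\z+o_P(1)$ under $\z=\mathbf0$, where $\boldsymbol\Delta_K$ converges in law to a centered Gaussian vector $\boldsymbol\Delta$ with covariance $\tilde\J$. Truncate the ratio at $M$. By bounded convergence, the integral is at least $\E_{\mathbf0}\Phi_M(\boldsymbol\Delta_K)-o(1)$, where
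$$\Phi_M(\y)=\inf_{\mathbf a}\int\ell_b(\mathbf a-\z)\min\big\{e^{\z^T\y-\frac12\z^T\tilde\J\z},M\big\}\varphi_\lambda(\z)\,d\z.$$
This function is bounded and continuous, so the bound tends to $\E\Phi_M(\boldsymbol\Delta)$. As $M\to\infty$, this increases to the Bayes risk of the limiting Gaussian model. Its posterior is Gaussian with covariance $(\tilde\J+\lambda\I)^{-1}$. By Anderson's lemma \cite[Lemma 8.5]{vdv}, the posterior mean is optimal, which gives the claim.
\end{proof}

Fix $\g$. For $h\in\mathcal N$, the tuple $hq/p(\cdot|\g)$ is bounded and belongs to $\mathcal H_\g$. Suppose that $y\in\mathcal H_\g$ is orthogonal to all such tuples. By (\ref{minor}), $y$ is square integrable under $q$. On bounded $h\in\mathcal H$, the functional $h\mapsto\sum_j\alpha_j\int y_jh_jq_j$ vanishes wherever the $r$ functionals $\langle f^{(i)},\cdot\rangle_{\mathcal H}$ do. It is therefore a linear combination of them. Thus there is $\mathbf a\in\R^r$ for which each $y_j-\mathbf a^T\f_j$ is constant, that is, $y\in\mathcal V_\g(\f)$. We conclude that the closure of $\{hq/p(\cdot|\g):h\in\mathcal N\}$ contains $\mathcal V_\g(\f)^\perp$.

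We can hence choose $\mathbf h\in\mathcal N^F$ so that $\tilde{\mathbf s}=\mathbf s-\mathbf hq/p(\cdot|\g)$ is arbitrarily close to the projection of $\mathbf s$ onto $\mathcal V_\g(\f)$. Its Gram matrix $\tilde\J$ is then arbitrarily close to $\J_{\f}(\g)$. For small $\z$, define the densities
$$\tilde p_j(\cdot|\z)=p_j(\cdot|\g+\z)-\z^T\mathbf h_jq_j.$$
They are differentiable in quadratic mean at $\mathbf0$ with score $\tilde{\mathbf s}$. Indeed, write $p_\z=p_j(\cdot|\g+\z)$. By (\ref{minor}),
$$\sqrt{\tilde p_j(\cdot|\z)}=\sqrt{p_\z}-\frac{\z^T\mathbf h_jq_j}{2\sqrt{p_\z}}+O(\|\z\|^2)\sqrt{p_\z},$$
and $|q_j/\sqrt{p_\z}-q_j/\sqrt{p_{\mathbf0}}|\le|\sqrt{p_\z}-\sqrt{p_{\mathbf0}}|/\theta$, which tends to zero in $L^2$.

Let $\mathcal R_K(\g)=\E_\g\,\ell_b(\sqrt K(\hat\g-\g))$, extended by zero outside $\mathcal G$. For fixed $\z$, Lemma~\ref{lem:blind} shows that the law of $\hat\g$ at $\g+\z/\sqrt K$ is within $o(1)$ of its law under $\tilde p(\cdot|\z/\sqrt K)$. Apply Lemma~\ref{lem:bayes} to $\hat\z=\sqrt K(\hat\g-\g)$, use bounded convergence in $\z$, and then let $\tilde\J\to\J_{\f}(\g)$. This gives
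$$\liminf_K\int\mathcal R_K\big(\g+\z/\sqrt K\big)\varphi_\lambda(\z)\,d\z\ge L_{b,\lambda}\big(\J_{\f}(\g)\big).$$
Integrate against $\pi$ and use Fatou's lemma. Translations are continuous in $L^1$, so the double integral on the left equals $\int\mathcal R_K\pi+o(1)$. By (\ref{subseq}),
$$\underline R\ge\E\,L_{b,\lambda}\big(\J_{\f}(\g)\big).$$
The map $\f$ does not depend on $b$ or $\lambda$. Letting $b\to\infty$ and then $\lambda\to0$ proves part (a), by monotone convergence. \hfill$\square$

\section*{Proof of Theorem \ref{thm}(b)}
If $R_r=\infty$, zero encoders suffice. Otherwise, fix $b,\eta>0$ and take $\f$ with $\E\tr\J_{\f}^{-1}\le R_r+\eta$.

\emph{Quantization.} Let $\f^{[n]}=n^{-1}\lfloor n\f\rfloor1_{\{\|\f\|\le n\}}$. Whenever $\mathbf a^T\f$ is square integrable at $\g$, it is the $L^2$ limit of $\mathbf a^T\f^{[n]}$. Applying this to the projected score gives $\J_{\f^{[n]}}(\g)\succeq\J_{\f}(\g)-o(1)\I$. By the reverse Fatou lemma, we may replace $\f$ by a bounded lattice-valued map with
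$$\E\min\{b,\tr\J_{\f}^{-1}\}\le R_r+2\eta.$$
The densities are positive, so the kernel of $\boldsymbol\Sigma$ does not depend on $\g$. After discarding redundant coordinates, $\boldsymbol\Sigma$ is invertible. By (A1), $\nabla\sqrt{p_j}$ is pointwise continuous and has continuous $L^2$ norm, so it is continuous in $L^2$. The feature means are thus continuously differentiable, and $\mathbf D$, $\boldsymbol\Sigma$ and $\J_{\f}$ are continuous.

\emph{Pilot.} The set where $\J_{\f}$ is nonsingular is open, and $\mathbf D$ has full column rank on it. Choose a compact subset $\mathcal G_1$ that misses at most $\eta/b$ of its prior mass. There are $\epsilon,\kappa>0$ such that, for large $K$,
\begin{equation}\label{locinj}
\|\bmu_K(\g')-\bmu_K(\g)\|\ge\kappa\|\g'-\g\|
\end{equation}
whenever $\g\in\mathcal G_1$ and $\|\g'-\g\|\le2\epsilon$.

By (A3) and Doob's consistency theorem \cite[Thm.~10.10]{vdv}, $\g$ is almost surely a function of infinitely many views of each modality. By martingale convergence, some fixed number of finitely quantized views gives an estimate $\tilde\g\in\mathcal G$ with $P(\|\tilde\g-\g\|>\epsilon)\le\eta/b$. These are the pilots. Their values occupy finitely many digits below the lattice spacing.

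\emph{Risk.} Fix $\g\in\mathcal G_1$ and consider the event $\|\tilde\g-\g\|\le\epsilon$. On it, $\g$ is a candidate in line 3 of Algorithm~\ref{alg}, so (\ref{locinj}) gives $\bar\g-\g=O_P(K^{-1/2})$. Expanding $\bmu_K$ in line 4 yields
$$\sqrt K(\hat\g-\g)=\J_{\f}^{-1}\mathbf D^T\boldsymbol\Sigma^{-1}\sqrt K\big(\bar\f-\bmu_K(\g)\big)+o_P(1).$$
The main term is asymptotically centered Gaussian with covariance $\J_{\f}(\g)^{-1}$. In all other cases, bound the loss by $b$. We obtain
$$\limsup_K\E\,\ell_b\big(\sqrt K(\hat\g-\g)\big)\le R_r+4\eta.$$

\emph{Leakage.} An integer variable with variance $V$ has entropy at most $\frac12\log(2\pi e(V+\frac1{12}))$. Given $\g$, each feature sum over any subset is lattice valued and has variance $O(K)$. The pilots have bounded entropy. Hence $\Lambda_K\le\frac r2\log K+O(1)$.

Finally, let $b\to\infty$ and $\eta\to0$ sufficiently slowly with $K$. The resulting scheme has exponent at most $r$ and $\overline R\le R_r$. Part (a) gives equality, and also a feature map attaining (\ref{Rr}). \hfill$\square$

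\section*{Proofs of the Corollaries}
\begin{proof}[Proof of Corollary \ref{cor:dkp}]
By Theorem~\ref{thm}, the risk $R_\infty$ is attainable exactly when some $\lfloor\rho\rfloor$-dimensional $\f$ has $\E\tr\J_{\f}^{-1}=R_\infty$. Since $\J_{\f}\preceq\J$ and $R_\infty<\infty$, this means $\J_{\f}=\J$ for almost every $\g$. Equivalently, for almost every $\g$, the score coordinates lie in the space $\mathcal L$ spanned by the coordinates of $\f$ and the tuples that are constant on each modality.

The space $\mathcal L$ has finite dimension, so it is closed under almost everywhere convergence. By continuity, the scores then lie in $\mathcal L$ for every $\g$. Riemann sums along segments show that $\log p(\cdot|\g)-\log p(\cdot|\g')\in\mathcal L$ for all $\g,\g'$. This is (\ref{expfam}). Conversely, under (\ref{expfam}), all difference quotients of $\log p$ lie in $\mathcal L$, and so do the scores.
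\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:mem}]
Suppose that $\underline R<\infty$, and pass to the sequence in (\ref{subseq}). The event $K\|\hat\g-\g\|^2<b$ has probability at least $1-\underline R/b-o(1)$. If $\hat\g$ and $\g$ were independent, its probability would be $O(K^{-F/2})$, because $\pi$ is bounded. Data processing for relative entropy, with $b$ arbitrarily large, gives $I(\g;S_{[K]})\ge(F/2-o(1))\log K$.

Adding an independent element of a group cannot decrease entropy. Therefore, for every $A$,
$$H(S_A|\g)\le H(S_{[K]}|\g)\le\Big(\frac{\sigma-F}2+o(1)\Big)\log K.$$
The proof of Theorem~\ref{thm}(a) uses the leakage bound only along this sequence. It shows that $\sigma\ge2F$ and $\underline R\ge R_{\lfloor\sigma\rfloor-F}$.

For the other direction, use the construction of part (b) with $r=\lfloor\sigma\rfloor-F$. Partition $\mathcal G$ into $O(K^{F/2})$ cells of diameter at most $K^{-1/2}$. The feature means are Lipschitz, since the features and the Fisher information are bounded. Given the cell of $\g$, each feature sum therefore has variance $O(K)$. Hence $H(S_{[K]})\le\frac{F+r}2\log K+O(1)$. Let $b\to\infty$ and $\eta\to0$ slowly, as before.
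\end{proof}

\end{document}
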